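# Policy Iteration for Multiple Stopping: Slow Convergence and Instability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the worst case of the Bender–Schoenmakers iteration for multiple stopping with horizon $k$, started from its canonical stopping families. After $m\le k$ steps it always attains a fraction $m/(4k)$ of the optimal value. We show that this order is sharp under $2r+1$ exercise rights, for fixed $r$ and $m\le k^{1-1/r}$. Guaranteeing any fixed fraction of the value takes at least of order $k^{r/(r+1)}$ steps, hence $\sqrt k$ steps for three rights. Moreover, an arbitrarily small error at a single tie can cause such a delay in a problem which the exact iteration almost solves in two steps. The examples have cash-flows in $[0,1]$ and a refracting period of about $k/(2r+1)$.

*Keywords:* multiple stopping, policy improvement, lower bounds, refracting period

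*AMS subject classification:* 60G40, 90C40, 91G60

## 1 Introduction

The holder of a swing option may exercise several times, subject to a minimal waiting time between exercises. Its valuation is a multiple stopping problem, see Meinshausen and Hambly (2004) and Carmona and Touzi (2008). In high dimension the conditional expectations in this problem have to be simulated, and each level of nesting multiplies the cost of plain simulation. It is therefore important to know how accurate a method is when only a few levels are affordable.

Kolodko and Schoenmakers (2006) introduced a policy iteration for one exercise right which looks ahead to all future dates. Dekker et al. (2023) extended it to an infinite horizon. Bender and Schoenmakers (2006) treat $L$ rights by improving the policies for $1,\dots,L$ rights simultaneously, so that the depth of nesting per step does not depend on $L$. They prove that the values increase and are optimal after $k$ steps, where $k$ is the horizon. They also prove stability under small errors, for several rights under the hypothesis that the exercise criterion has no ties.

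These results do not say how good the $m$th iterate is when $m$ is much smaller than $k$. Chen and Goldberg (2018) pointed out the lack of such guarantees for the existing iterations. For one right and payoffs in $[0,1]$ they gave a different, dual, expansion with error at most $1/(m+1)$ at depth $m$, whatever the horizon. Cetin et al. (2025) use gradient methods for packing problems that include multiple stopping. One might hope that the Bender–Schoenmakers iteration also has a guarantee independent of the horizon, at least for a fixed number of rights.

Our first result is that it has none from three rights on. Let $\rho_L(m,k)$ be the worst ratio of the $m$th iterate to the optimal value, over all cash-flows and refracting periods, for the canonical start. We prove that, for $L\ge 2r+1$ and $1\le m\le k$,
$$\frac{m}{4k}\ \le\ \rho_L(m,k)\ \le\ \beta+m\beta^r,\qquad \beta=\frac{Cr^2m}{k},$$
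where $C$ is an absolute constant. For three rights the ratio can thus be $O(m^2/k)$. For five rights and $m\le\sqrt k$, its exact order is $m/k$. This is the order guaranteed by discarding all but $m$ randomly chosen dates and solving the remaining problem by dynamic programming.

Our second result concerns stability. We construct problems with three or more rights in which the exact iteration is almost optimal after two steps. If one tie in the first step is resolved the other way, and all other computations are exact, then the $m$th iterate obeys the upper bound above. So the hypothesis on ties cannot be dropped, and without it almost the whole value may be lost.

Lower bounds are known for Howard's policy iteration. Fearnley (2010), building on Friedmann (2009), proved an exponential bound for Markov decision processes, and Zhong and Ye (2026) obtained one for deterministic discounted processes. From the *deceleration lane* of Friedmann and Fearnley we borrow the idea of diverting the iteration from a very profitable change by a succession of small gains. Reisinger and Witte (2012) observed that policy iteration for a discretized American option may move the exercise boundary by only one node per step, and Lemma 3.7 below is of this kind. These results count steps until exact termination, and they do not cover a criterion that looks ahead to all dates. Here the diversion must be hidden from that criterion, must be produced by the remaining exercise rights, and must have negligible value. We know of no published lower bound for the Bender–Schoenmakers iteration.

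Section 2 recalls the iteration. In Section 3 we state the bounds, develop the parts of the construction, and then give the proofs. Section 4 treats instability.

## 2 On the Iteration for Multiple Stopping

Let $Z(0),\dots,Z(k)$ be a nonnegative integrable cash-flow adapted to $(\mathcal F_i)$, and put $Z(i)=0$ for $i>k$. Given a refracting period $\delta\in\mathbb N$, the value of $L$ rights is
$$Y_L^*(i)=\operatorname{ess\,sup}\,E^{\mathcal F_i}\big[Z(\tau_1)+\dots+Z(\tau_L)\big],$$
where the stopping times satisfy $\tau_1\ge i$ and $\tau_{d+1}\ge\tau_d+\delta$.

We always start from the canonical families $\sigma_L^{(0)}(i)=i$. With $Y_0^{(m)}=0$, and $Y_L^{(m)}(i)=0$ for $i>k$, the iteration is
$$\begin{aligned}
Z_L^{(m)}(i)&=Z(i)+E^{\mathcal F_i}Y_{L-1}^{(m)}(i+\delta),\\
Y_L^{(m)}(i)&=E^{\mathcal F_i}Z_L^{(m)}\big(\sigma_L^{(m)}(i)\big),\\
\widehat Y_L^{(m)}(i)&=\max_{i<p\le k}E^{\mathcal F_i}Y_L^{(m)}(p),\\
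\sigma_L^{(m+1)}(i)&=\min\big\{j\ge i:\ Z_L^{(m)}(j)\ge\widehat Y_L^{(m)}(j)\big\},
\end{aligned}\tag{1}$$
where $\max\emptyset=-\infty$. We say that a family $\sigma$ *stops at* $i$ if $\sigma(i)=i$. Bender and Schoenmakers also consider the modified approximation
$$y_L^{(m)}(i)=\max\big\{Z_L^{(m)}(i),\ E^{\mathcal F_i}Y_L^{(m)}(i+1)\big\}.$$

We use two facts from their paper (Theorems 3.3 and 3.11, and Remark 3.2 applied to $Z_L^{(m)}$):
$$Y_L^{(m+1)}\ge\max\big\{Y_L^{(m)},\widehat Y_L^{(m)}\big\},\qquad Y_L^{(m)}\le y_L^{(m)}\le Y_L^{(m+1)}.\tag{2}$$
These hold for one step of (1) from any *consistent* families, that is, families with $i\le\sigma(i)\le k$ and $\sigma(i)=\sigma(i+1)$ on $\{\sigma(i)>i\}$.

Two further observations follow directly from (1).

1. Appending dates with zero cash-flow changes nothing at the original dates.
2. Surplus rights have no effect: $Y_L^{(m)}(i)$ is the same for all $L$ with $i+L\delta>k$. This follows by induction, since the condition is preserved when $(i,L)$ is replaced by $(i+\delta,L-1)$, or by $(p,L)$ with $p>i$.

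## 3 The Worst Case of the Iteration

### 3.1 The Bounds

Define
$$\rho_L(m,k)=\inf\frac{Y_L^{(m)}(0)}{Y_L^*(0)}.$$
The infimum runs over all $\delta$, all filtered probability spaces with trivial $\mathcal F_0$, and all cash-flows with horizon $k$ and positive value.

**Theorem 3.1.** *For $L\ge1$ and $1\le m\le k$,*
$$\rho_L(m,k)\ge\frac{\lceil m/2\rceil}{k+1}\ge\frac m{4k}.$$

For positive integers $r,m,k$ put
$$C=2\cdot10^6,\qquad\beta=\frac{Cr^2m}{k},\qquad\gamma=\beta+m\beta^r.\tag{3}$$
We have not tried to optimize $C$.

**Theorem 3.2.** *Suppose $\gamma\le1$. There are a refracting period $\delta$ and a $[0,1]$-valued cash-flow with horizon $k$, on a finite probability space with trivial $\mathcal F_0$, such that for all $L\ge2r+1$,*
$$Y_L^{(m)}(0)\le y_L^{(m)}(0)\le\frac\gamma4,\qquad\text{whereas}\qquad Y_L^*(0)\ge Y_1^{(2)}(0)\ge\frac14 .$$

When $\gamma$ is small, $m$ steps with $L$ rights therefore earn far less than two steps with one right.

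**Corollary 3.3.** *Let $1\le m\le k$.*

*(i) If $L\ge2r+1$ and $m\le k^{1-1/r}$, then*
$$\frac m{4k}\le\rho_L(m,k)\le 2(Cr^2)^r\,\frac mk.$$

*(ii) If $L\ge2r+1$ and $\rho_L(m,k)\ge\theta>0$, then $m\ge\theta\,k^{r/(r+1)}/(2Cr^2)$.*

*(iii) If $L\ge2\lceil\log_2k\rceil+3$, then $\rho_L(m,k)\le2C(\lceil\log_2k\rceil+1)^2\,m/k$.*

For three rights the example has three periods of length $\delta$. In the last period, the values seen from two fixed dates receive small improvements in turn. The middle period is deterministic, and it converts these improvements into an oscillation of the value at many dates. The first period contains rare large payments, for which the investor ought to wait. At every step, however, the oscillation offers a slightly better reason to exercise at once. For larger $r$, this whole device is used to produce the alternating improvements more cheaply.

### 3.2 Blocks

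Fix $\delta$. A *block of depth $\ell$* is a cash-flow, with its filtration, on a finite probability space and on the dates $0,\dots,\ell\delta-1$. Its initial $\sigma$-field need not be trivial. We divide its dates into $\ell$ periods of length $\delta$.

A block has *size at most $V$* if, on every path, the largest payments of the $\ell$ periods add up to at most $V$. No strategy then earns more than $V$. The *profile* of the block is
$$f_m(x)=E\,Y_\ell^{(m)}(x),\qquad 0\le x<\delta,\quad m\ge0.$$

Multiplying a block by a positive constant multiplies its profile by that constant. If one of several blocks of equal depth is drawn at random, and the choice is revealed at date $0$, then the profiles are averaged.

A third operation puts a new period in front of a block. Let $W(0),\dots,W(\delta-1)$ be nonnegative finitely valued random variables, independent of each other and of the block. We pay and reveal $W(x)$ at date $x$, and start the old block at date $\delta$.

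**Lemma 3.4.** *Let the old block have depth $\ell$, size at most $V$ and profile $f$. Suppose that, for some $e<\delta$, $W(e)$ is a constant larger than $V$ and $W(x)=0$ for $x>e$. Run (1) on the new block with $L$ rights. For $x\le e$ write*
$$\tau_m(x)=\sigma_L^{(m)}(x),\qquad G_m(x)=Z_L^{(m)}(x),\qquad F_m(x)=E\,Y_L^{(m)}(x)=E\,G_m(\tau_m(x)).$$
*Then $G_m=W+f_m$ if $L>\ell$, and $G_m=W$ if $L=1$. Every $\tau_m$ stops at $e$, and for $x<e$,*
$$\tau_{m+1}\text{ stops at }x\iff G_m(x)\ge\max_{x<p\le e}F_m(p).\tag{4}$$
*In particular, $\tau_{m+1}$ does not stop at $x<e$ when $W(x)=0$.*

*Proof.* From date $\delta$ on, the iteration is that of the old block. By independence, $G_m(x)=W(x)+E\,Y_{L-1}^{(m)}(x+\delta)$, which gives the formulas for $G_m$.

For $p>e$ we have $Y_L^{(m)}(p)\le V<G_m(e)$. Hence every $\tau_m$ stops at $e$, and dates after $e$ can be omitted from the criterion at $x<e$. By induction over $m$, the decision of $\tau_m$ at a date $x\le e$ depends only on $W(x)$. So $E^{\mathcal F_x}Y_L^{(m)}(p)=F_m(p)$ for $x<p\le e$, and (4) follows. Finally, $W(x)=0$ implies $G_m(x)\le V<F_m(e)$. □

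### 3.3 A Trap for the First Exercise Right

Fix $n\ge160$. Let $\eta_i=3-i/n$ for $2\le i\le n$, and let $\eta_1\in\{3,5\}$. Let $\xi_1,\dots,\xi_n$ be independent Bernoulli variables with mean $1/n$.

In the situation of Lemma 3.4, consider $3n+1$ consecutive dates
$$u_1,v_1,s_1,\ \dots,\ u_n,v_n,s_n,\ o,\qquad o\le e.$$
We call them a *trap* if there are constants $R\ge2$ and $K_m$, and signs $\kappa_m\in\{-1,1\}$, such that $\Gamma_m=G_m-K_m$ satisfies
$$\Gamma_m(u_i)=\kappa_m\eta_i,\quad \Gamma_m(v_i)=-\kappa_m\eta_i,\quad \Gamma_m(s_i)=n\xi_i-R(1-\xi_i),\quad\Gamma_m(o)=0,$$
and $\Gamma_m(x)<0$ for $o<x\le e$.

The next lemma shows that the iteration misses the large payments for as long as the signs alternate.

**Lemma 3.5.** *Suppose that, for some $\nu\ge1$, we have $\kappa_m=-\kappa_{m-1}$ for $1\le m<\nu$ and $\kappa_m=\kappa_{m-1}$ for $m\ge\nu$. Put $j=\nu+1$ if $\eta_1=3$, and $j=\nu+2$ if $\eta_1=5$. Then there is $J\in[n/2,n]$ such that*
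$$F_m(u_1)-K_m=\begin{cases}-\eta_1,&1\le m<\nu,\\ \ \ \eta_1,&\nu\le m<j,\\ \ \ J,&m\ge j.\end{cases}\tag{5}$$

*Proof.* Write $\Phi_m=F_m-K_m$. Of the dates $u_i,v_i$, call the one with $\Gamma_m>0$ *high at step $m$*, and the other one *low at step $m$*.

Every $\tau_m$ stops at $o$. At each earlier date $x$ of the trap, the threshold $\max_{x<p\le e}\Phi_m(p)$ therefore lies in $[0,n)$. So $\tau_{m+1}$ stops at $s_i$ exactly when $\xi_i=1$, and never at a date that is low at step $m$. It remains to find its decisions at the high dates.

*The first step.* As $\tau_0$ stops everywhere, $\Phi_0=E\,\Gamma_0$. We have $\Phi_0(s_i)<0$, and the $\eta_i$ decrease strictly. Hence $\tau_1$ stops at all dates that are high at step $0$.

*The steps $1\le m<\nu$.* Suppose $\tau_m$ stops at all dates that are high at step $m-1$. These dates are low at step $m$. Started anywhere in the trap, $\tau_m$ thus meets at most one of the dates $s_i$, and unless it stops there it receives $\Gamma_m\le0$. Consequently,
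$$\Phi_m(p)\le n\cdot\frac1n=1\quad\text{for all dates $p$ of the trap.}\tag{6}$$
Since $\eta_i\ge2$, the family $\tau_{m+1}$ stops at all dates that are high at step $m$. By induction we obtain (5) for $m\le\nu$.

*The step $m=\nu$.* The dates $u_i,v_i$ at which $\tau_\nu$ stops are now still high. Therefore $\Phi_\nu(s_n)=1$, and for $i<n$,
$$\eta_{i+1}+\frac2n<\Phi_\nu(s_i)=1+\Big(1-\frac1n\Big)\eta_{i+1}<4.\tag{7}$$
So $\tau_{\nu+1}$ stops at the high date with index $n$, and at none with index $1<i<n$. It stops at the high date with index $1$ exactly when $\eta_1=5$.

*The steps $m>\nu$.* Suppose $\tau_m$ stops at the high date with index $n$ and at none with index $1<i<n$. Then $\Phi_m(s_i)=J_i$ for $i<n$, where
$$J_n=\eta_n=2,\qquad J_i=1+(1-1/n)J_{i+1}.$$
By (7) and backward induction, $J_i>\eta_i$ for $1<i<n$. Moreover,
$$J:=J_1=n-(n-2)(1-1/n)^{n-1}\in[n/2,n],$$
so $J>\eta_1$. The threshold at the last high date is $1$. Hence $\tau_{m+1}$ stops at that high date and at no other. This gives the remaining cases of (5). □

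### 3.4 Switches and Signals

We now produce the alternating signs. Fix an even integer $M$ with $2\le M\le n$, and put $\lambda=3n+3$.

**Definition 3.6.** Let $2\le j\le M$ and $0\le a<\delta-\lambda$. A block with profile $f$ is a *$j$-switch with gate $a$* if every $f_m$ is constant on $\{0,\dots,a\}$, and the differences $\Delta_m=f_m(a)-f_m(a+\lambda)$ satisfy $\Delta_0=0$ and
$$0\le\Delta_m=d-(-1)^j\mathbf 1_{\{m\ge j\}}+h_m,\qquad m\ge1.$$
Here $d$ is a constant, $|h_m|\le1/8$, and $h_m=0$ unless $m\in\{j-2,j-1\}$.

A *set of switches* consists of one $j$-switch for each $2\le j\le M$, all with the same depth and gate.

Thus at step $j$ the difference moves up by about one if $j$ is odd, and down by about one if $j$ is even. We want switches of small size, and begin with one exercise right.

**Lemma 3.7.** *If $0\le a\le\delta-2\lambda$, there is a set of switches with depth $1$, gate $a$ and size at most $9M$.*

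*Proof.* Fix $j$. Let $T\ge1$ be geometric, with $P(T>t\mid T\ge t)=1-1/M$ for $t\ge1$. Only $T\wedge(j+1)$ will matter. Put
$$z_t=M-1+\frac1{5+t}\quad(0\le t<j),\qquad z_j=M.$$
A *timer* occupies $j+1$ consecutive dates, numbered $t=0,\dots,j$. At date $t$ it pays $z_t\mathbf 1_{\{T\ge t\}}$ and reveals whether $T=t$. Nothing is paid after the timer.

Every iterate stops at $j$, and also at $t$ on $\{T=t\}$. We claim that, on $\{T>t\}$, the $m$th iterate continues at $t<j$ exactly when $t\ge j-m$. This holds for $m=0$. Assume it for $m$, and consider the criterion at $t<j$ on $\{T>t\}$.

- A date $p\ge t+2$ contributes at most $M\,P(T\ge t+2\mid T>t)=M-1<z_t$.
- If $t+1<j-m$, the date $t+1$ contributes $z_{t+1}<z_t$.
- If $t+1\ge j-m$, the date $t+1$ contributes
$$E[z_{T\wedge j}\mid T>t]\ge M-1+(1-1/M)^{M-1}>M-1+\exp(-1)>z_t.$$

This proves the claim for $m+1$. The value at the start of the timer is therefore $z_0$ for $m<j$ and $E\,z_{T\wedge j}$ for $m\ge j$. Its jump $H$ exceeds $\exp(-1)-1/5>1/6$.

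For odd $j$, start the timer at date $a+1$. For even $j$, start it at $a+\lambda+1$ and pay $M+1$ at date $a+1$, where every iterate then stops. All other payments are zero.

In both cases $f_0$ vanishes on $\{0,\dots,a\}\cup\{a+\lambda\}$, and $f_m=f_m(a+1)$ on $\{0,\dots,a\}$ for $m\ge1$. For $m\ge1$, the difference $\Delta_m$ is the value of the timer if $j$ is odd, and $M+1$ minus that value if $j$ is even. Division by $H$ gives a $j$-switch with $h_m=0$ and size at most $6(M+1)\le9M$. □

One more period turns a set of switches into an oscillation of any prescribed shape.

**Lemma 3.8.** *Suppose there is a set of switches with depth $\ell$, gate $a$ and size at most $S$, where $S\ge1$. Let $N$ be even with $0\le N\le M$, and let $g:\{0,\dots,a\}\to[-10,10]$. Then there are constants $c_m$ and a block of depth $\ell+1$ and size at most $132MS$ whose profile is*
$$c_m+g(x)\,\mathbf 1_{\{m\text{ even},\ m\le N\}},\qquad 0\le x\le a,\quad m\ge0.\tag{8}$$

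We call this block a *signal* with pattern $g$ and length $N$.

*Proof.* Draw the $j$-switch with probability $1/M$ for each $2\le j\le N$, and the zero block with the remaining probability. Multiply by $44M$. The resulting block has size at most $U=44MS$. Let $f$ be its profile, and $\Delta_m=f_m(a)-f_m(a+\lambda)$. We first find $D\in[11,U]$ with
$$\Delta_m-D\ge11\ \text{ for odd }m<N,\qquad \Delta_m-D\le-11\ \text{ for all other }m\ge0.\tag{9}$$

If $N=0$, take $D=11$. If $N\ge2$, let $d_j$ be the constant of the $j$-switch and take $D=44\sum_{j=2}^Nd_j-22$. For $m\ge1$, the sum $\sum_{j=2}^{m\wedge N}(-1)^j$ equals $0$ if $m$ is odd and less than $N$, and equals $1$ otherwise. At most two switches have $h_m\ne0$, and together they change $\Delta_m$ by at most $44\cdot2/8=11$. This proves (9) for $m\ge1$. In particular,
$$11\le\Delta_2+11\le D\le\Delta_1\le U.$$
As $\Delta_0=0$, (9) also holds for $m=0$.

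Now put a deterministic period in front, with
$$W(x)=U+g(x)\quad(x\le a),\qquad W(e)=U+D\quad\text{at }e=a+\lambda,$$
and $W=0$ elsewhere. The new block has size at most $3U$. Lemma 3.4 applies, and
$$G_m(x)-G_m(e)=g(x)+\Delta_m-D,\qquad x\le a.$$

By (9), this is negative unless $m$ is odd and less than $N$. Hence $\tau_m\equiv e$ on $\{0,\dots,e\}$, except possibly when $m$ is even and $m\le N$.

If $m<N$ is odd, then $\tau_m\equiv e$, so the threshold in (4) is $G_m(e)$. By (9), $\tau_{m+1}$ stops at every $x\le a$. So does $\tau_0$.

For $x\le a$ we conclude that $F_m(x)=U+f_m(a)+g(x)$ if $m\le N$ is even, and $F_m(x)=G_m(e)$ otherwise. This is (8). □

**Placing a trap in front of a signal.** Put $V=132MS$ and $R=V+7$. Choose the dates of a trap within $\{0,\dots,a\}$. Take the signal of length $N$ with pattern
$$g(u_i)=2\eta_i,\qquad g(v_i)=-2\eta_i,\qquad g=0\text{ elsewhere},\tag{10}$$
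and put in front of it a period with
$$W(u_i)=R-\eta_i,\quad W(v_i)=R+\eta_i,\quad W(s_i)=(R+n)\xi_i,\quad W(o)=R.\tag{11}$$
Other payments in this period are zero unless specified.

By (8) and Lemma 3.4, this is a trap with $K_m=R+c_m$. Its signs are $\kappa_m=1$ for even $m\le N$ and $\kappa_m=-1$ otherwise, so $\nu=N+2$. If we use the pattern $g\equiv0$ instead of (10), then $\kappa_m\equiv-1$ and $\nu=1$.

The value of a trap jumps by at least $n/2$ at a step that we can choose. We can therefore use traps in place of timers.

**Proposition 3.9.** *Put $\alpha=600M/n$. Suppose there is a set of switches with depth $\ell$, gate $a\ge2\lambda$ and size at most $S$, where $S\ge1$. Then there is a set of switches with depth $\ell+2$, gate $a'=a-2\lambda$ and size at most $\alpha S+3$.*

*Proof.* Given $j$, place a trap in front of a signal with the following parameters.

| Index | Pattern | $N$ | $\nu$ | $\eta_1$ |
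|---|---|---|---|---|
| $j=2$ | $0$ | $0$ | $1$ | $3$ |
| $j\ge3$ odd | (10) | $j-3$ | $j-1$ | $3$ |
| $j\ge4$ even | (10) | $j-4$ | $j-2$ | $5$ |

In each row, $j$ agrees with the index $j$ of Lemma 3.5. For $m\ge1$ the right side of (5) is
$$A_m=-\eta_1+(J+\eta_1)\mathbf 1_{\{m\ge j\}}+2\eta_1\mathbf 1_{\{\nu\le m<j\}}\in[-5,n].$$

For odd $j$, start the trap at $a'+1$, and add the payment $R-6>V$ at the date $e=a'+\lambda+1$. Then $\Gamma_m\in\{-R,-6\}$ on $(o,e]$, as the definition of a trap requires.

For even $j$, start the trap at $a'+\lambda+1$ and let $e=o$. Add the payment $R+n+1$ at date $a'+1$. By (4), every $\tau_m$ stops there.

All these dates lie in $\{0,\dots,a\}$. On $\{0,\dots,a'\}\cup\{a'+\lambda\}$ both $W$ and $g$ vanish. So $F_0=c_0$ on this set, and no $\tau_m$ with $m\ge1$ stops on it. Hence every $F_m$ is constant on $\{0,\dots,a'\}$, and $\Delta_m=F_m(a')-F_m(a'+\lambda)$ satisfies $\Delta_0=0$. For $m\ge1$, Lemma 3.5 gives
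$$\Delta_m=A_m+6\ge0\quad(j\text{ odd}),\qquad \Delta_m=n+1-A_m\ge0\quad(j\text{ even}).$$

Divide the block by $J+\eta_1\ge n/2$. Since $\nu\ge j-2$ and $2\eta_1/(J+\eta_1)\le20/n\le1/8$, we obtain a $j$-switch. Its size is at most
$$\frac2n(V+R+n+1)=\frac{528MS+2n+16}{n}\le\alpha S+3.\qquad□$$

### 3.5 Proofs of the Bounds

*Proof of Theorem 3.1.* Let $I$ be a deterministic set of dates, and let $X_\ell$ be the optimal value process for the cash-flow $Z\mathbf 1_I$ with $\ell$ rights. We show by induction over $s\ge1$ that
$$Y_\ell^{(2s-1)}(i)\ge X_\ell(i)\quad\text{for all $\ell$, whenever }|I\cap[i,k]|\le s.$$
We may assume that $\ell\ge1$ and that $I\cap[i,k]$ has a first element $t$. Then $X_\ell(i)=E^{\mathcal F_i}X_\ell(t)$.

If $s=1$, then $X_\ell(t)=Z(t)\le Y_\ell^{(0)}(t)$. If $s\ge2$, dynamic programming, the induction hypothesis and (2) give
$$X_\ell(t)=\max\big\{Z(t)+E^{\mathcal F_t}X_{\ell-1}(t+\delta),\ E^{\mathcal F_t}X_\ell(t+1)\big\}\le y_\ell^{(2s-3)}(t)\le Y_\ell^{(2s-2)}(t).$$
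In both cases (2) yields $Y_\ell^{(2s-1)}(i)\ge E^{\mathcal F_i}Y_\ell^{(2s-2)}(t)\ge X_\ell(i)$.

Now let $s=\lceil m/2\rceil$, and apply an optimal strategy for $Z$ to $Z\mathbf 1_I$. Averaged over all sets $I$ of $s$ dates, its gain is $sY_L^*(0)/(k+1)$. Since $2s-1\le m$, the theorem follows. □

*Proof of Theorem 3.2.* Let $M$ be the smallest even integer with $M\ge m$, and set
$$n=\Big\lfloor\frac{k}{3(2r+1)^2}\Big\rfloor-1,\qquad\lambda=3n+3,\qquad\delta=(2r+1)\lambda.$$
Then $(2r+1)\delta\le k$. From $\beta\le1$ we get $k\ge Cr^2m$, and hence $n\ge k/(54r^2)$. As $M\le2m$,
$$\alpha=\frac{600M}{n}\le\frac{64800\,r^2m}{k}\le\frac\beta{30}.$$
In particular $n\ge\max\{160,M\}$.

Apply Lemma 3.7 with gate $\delta-2\lambda$, and then apply Proposition 3.9 $r-1$ times. This gives a set of switches with depth $2r-1$, gate $\lambda$ and size at most $S=9M\alpha^{r-1}+6$. Since $\alpha S\le18m\alpha^r+6\alpha\le\gamma$, the number $V=132MS$ satisfies
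$$2V+7\le270MS\le\frac{\alpha Sn}2\le\frac{\gamma n}2.\tag{12}$$

Place a trap with $u_1=0$ and $\eta_1=3$ in front of a signal of length $N=M$, as in (10)–(11). The resulting block has depth $2r+1$ and trivial $\mathcal F_0$. Extend it by zeros up to date $k$.

For $L\ge2r+1$ we have $m+1<\nu=M+2$. Also $c_{m+1}\le V$, because $c_{m+1}$ is the value of the signal's profile at $o$. By (2), (5) and (12),
$$Y_L^{(m)}(0)\le y_L^{(m)}(0)\le Y_L^{(m+1)}(0)=R+c_{m+1}-3\le2V+7\le\frac{\gamma n}2.$$

For one right, Lemma 3.4 gives $G_q=W$ at every step $q$. This is a trap with $K_q=R$, $\kappa_q\equiv-1$ and $\nu=1$. Hence $Y_1^{(2)}(0)=R+J\ge n/2$.

The largest payment is $R+n$, which is at most $2n$ by (12). Division by $2n$ completes the proof. □

*Proof of Corollary 3.3.* For $L\ge2r+1$ we have $\rho_L(m,k)\le\gamma$. This follows from Theorem 3.2 if $\gamma\le1$, and is trivial otherwise.

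In (i), $m^r\le k^{r-1}$ gives $m\beta^r\le(Cr^2)^rm/k$, and the lower bound is Theorem 3.1. In (ii), one of $\beta$ and $m\beta^r$ is at least $\theta/2$, and either case implies the claim.

For (iii) take $r=\lceil\log_2k\rceil+1$. If $\beta\le1/2$, then $m\beta^{r-1}\le1$ and $\gamma\le2\beta$. If $\beta>1/2$, then $\rho_L(m,k)\le1<2\beta$. □

**Remark 3.1.** The delay is caused by improving the policies simultaneously. In the example, suppose that $\sigma_1,\dots,\sigma_{L-1}$ are no longer updated after some step $q\le M$, where $q=0$ is allowed. Then $\nu=q+1$, and by Lemma 3.5 two further improvements of $\sigma_L$ raise the value to at least $1/4$.

**Remark 3.2.** We do not determine the exact order of $\rho_L(m,k)$ for $L\le4$, or outside the range of Corollary 3.3(i). The construction needs three rights and a refracting period that grows with $k$. It gives no bound for $L\le2$ or for bounded $\delta$.

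## 4 Instability

Bender and Schoenmakers (2006) model numerical errors by adding small terms to the right side of the criterion in (1). For one right, the shortfall of the perturbed value below the exact value tends to zero with the errors (their Theorems 4.4 and 4.6). For several rights, the perturbed $y_L^{(2)}$ converges to the exact one (their Theorem 4.9), provided that in both steps the two sides of the criterion are almost surely different at the dates $1,\dots,k-1$.

We need only a very special perturbation. Fix $L$, a date $w$ and $\epsilon>0$. In the computation of $\sigma_L^{(1)}$, replace $\widehat Y_L^{(0)}(w)$ by $\widehat Y_L^{(0)}(w)+\epsilon$. Carry out everything else exactly, including all later steps. Denote the resulting values by $Y_L^{(m),\epsilon}$ and $y_L^{(m),\epsilon}$.

For a single step, the shortfall can already be large with two rights.

**Example 4.1.** Let $n\ge2$, $\delta=n+2$ and $k=2\delta-1$. Put $Z(1)=1$, $Z(n+1)=2$ and $Z(\delta+i)=n\xi_i$ for $1\le i\le n$, where the $\xi_i$ are independent Bernoulli variables with mean $1/n$. All other payments are zero, and the filtration is generated by $Z$.

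Then $Z_2^{(0)}(1)=\widehat Y_2^{(0)}(1)=2$, and $\sigma_2^{(1)}(0)=1$. From date $\delta+1$ on, $\sigma_1^{(1)}$ collects the first payment of size $n$, if there is one. Thus
$$Y_2^{(1)}(0)=1+n\big(1-(1-1/n)^n\big)>n/2.$$
With $w=1$ and any $\epsilon>0$, the first exercise moves to date $n+1$. The refracting period then covers all the random payments, and $Y_2^{(1),\epsilon}(0)=2$.

With three or more rights such a loss can persist through many exact steps.

**Theorem 4.2.** *Let $L\ge2r+1$, and suppose $\gamma\le1$ in (3). There are a refracting period $\delta$, a date $w$ and a $[0,1]$-valued cash-flow with horizon $k$, on a finite probability space with trivial $\mathcal F_0$, such that $Y_L^*(0)\ge1/4$ and*
$$Y_L^{(2)}(0)\ge(1-\gamma)\,Y_L^*(0),$$
*whereas for every $\epsilon>0$,*
$$Y_L^{(m),\epsilon}(0)\le y_L^{(m),\epsilon}(0)\le\gamma\,Y_L^*(0).$$

*Proof.* Take the construction from the proof of Theorem 3.2, before the division by $2n$. Insert one more date $w$ between $v_n$ and $s_n$, with
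$$W(w)=R+6,\qquad g(w)=-6.$$
Now $o=3n+1\le\lambda$, so all dates used still lie in the range of (8). We keep the notation of Lemma 3.5 and write $q$ for the running step. The values of $\Gamma_q$ at $u_i,v_i,s_i,o$ are as before. For $q\le M+1$,
$$\Gamma_q(w)=0\quad(q\text{ even}),\qquad\Gamma_q(w)=6\quad(q\text{ odd}).$$

In both runs, as before, $\tau_{q+1}$ stops at $s_i$ exactly when $\xi_i=1$, and never at a date that is low at step $q$. Also, $\tau_1$ stops at all $u_i$. At $w$ the first threshold is $\max\{\Phi_0(s_n),\Phi_0(o)\}=0$, so there is a tie.

*The exact iteration.* Here $\tau_1$ stops at $w$. Thus $\Phi_1(w)=6>\eta_i$ for all $i$, and $\tau_2$ stops at none of the dates $u_i,v_i$. It stops at $w$, where the threshold is $1$. Since $K_2\ge R$,
$$Y_L^{(2)}(0)\ge R+n\big(1-(1-1/n)^{n-1}\big)\ge n/2.$$
On the other hand,
$$Y_L^*(0)\le V+E\max_xW(x)\le V+R+6+n\big(1-(1-1/n)^n\big).$$
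By (12), $Y_L^*(0)-Y_L^{(2)}(0)\le V+7\le\gamma n/2\le\gamma Y_L^*(0)$.

*The perturbed iteration.* The policies for fewer than $L$ rights are unchanged, and so are the $\Gamma_q$. We claim that, for $1\le q\le M+1$, the family $\tau_q$ stops at all dates $u_i,v_i$ that are high at step $q-1$, and stops at $w$ exactly when $q$ is even.

For $q=1$ this holds because $\epsilon>0$. Assume it for some $q\le M$. Apart from the $s_i$, every date at which $\tau_q$ stops has $\Gamma_q\le0$. From any starting date, $\tau_q$ meets at most one $s_i$. So $\Phi_q\le1$ as in (6), and $\tau_{q+1}$ stops at all dates that are high at step $q$. The threshold at $w$ is $\Phi_q(s_n)=1$. Hence $\tau_{q+1}$ stops at $w$ exactly when $\Gamma_q(w)=6$, that is, when $q+1$ is even. This proves the claim.

The perturbed families are consistent and the later steps are exact, so (2) applies from step $1$ on. As $m+1\le M+1$,
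$$Y_L^{(m),\epsilon}(0)\le y_L^{(m),\epsilon}(0)\le Y_L^{(m+1),\epsilon}(0)=K_{m+1}-3\le\frac{\gamma n}2\le\gamma Y_L^*(0).$$
Division by $2n$ finishes the proof. □

**Remark 4.1.** Take $r=1$, $m=2$ and $k$ large. Then Theorem 4.2 shows that the hypothesis on ties cannot be deleted from Theorem 4.9 of Bender and Schoenmakers (2006), even if one asks only that the shortfall tend to zero. For fixed $r$ and $2\le m=o(k^{r/(r+1)})$, the shortfall in these examples is a fraction $1-o(1)$ of the optimal value as $k\to\infty$, however small $\epsilon$ is.
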